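# On What the RatioRF Distance Measures in Forests of Extremely Randomized Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** RatioRF, computed on Extremely Randomized Trees (ERT), is among the most effective Random Forest distances. Its known guarantee is one-sided: close objects receive a small distance. In this paper we determine what the distance measures. We consider fully grown ERTs, with thresholds drawn from the data range, on $n$ points from a positive continuous density on $[0,1]^d$. We show that a single tree approximates an explicit function of two volumes, those of the smallest box and of the smallest cube containing the two objects. We also find the next term of the expansion, which ranks distant pairs and turns out not to depend on the density. Two failures follow. With $N$ objects, the $k$-nearest neighbour rule has a sharp consistency threshold at $k=Nn^{-1+1/d}$. Moreover, whenever two distinct classes have the same one-dimensional marginals, objects are eventually closer, on average, across classes than within them. Both failures are caused by the weight of the tests shared by the two paths, and both disappear exactly when this weight exceeds 2.

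**Keywords:** Random Forest-distances · Extremely Randomized Trees · Compactness hypothesis · Consistency

## 1 Introduction

A Random Forest (RF) [7] can be used to compare objects as well as to classify them. The first RF-distance [7,18] counts the trees in which two objects reach different leaves. Later proposals use more information, such as the mass of the last common node [21] or its depth [8]. The RatioRF distance [6] submits both objects to every test on either path, and it has compared favourably with the alternatives in clustering [6] and with missing data [5].

These distances are often computed on *Extremely Randomized Trees* (ERT) [11], known in anomaly detection as Isolation Trees [16], which need neither labels nor optimization. Their success is commonly attributed to data dependence, that is, to the distance adapting to the density of the objects [21,22].

The theory is much less developed. Scornet [17] studied the same-leaf kernel of trees whose cuts ignore the data, and Ting and colleagues [22] studied Isolation Kernels. Guha [12] gives stretch bounds for trees which select features according to their range, and Jain and colleagues [15] analyse depths in one-dimensional isolation trees. The closest work is that of Bicego and Cicalese [4]. Starting from the Compactness Hypothesis of Arkadev and Braverman [1], they prove that two objects which are close on most features have a small RatioRF distance. Their main bounds assume that no feature is repeated along a path and that thresholds are uniform on $[0,1]$. They distinguish *proper* representations, which keep similar objects close, from *true* ones, which also keep dissimilar objects apart, and they address the first property. Classification and clustering also depend on the second.

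In this paper we characterize the RatioRF distance from both sides, for the actual ERT algorithm, in fixed dimension and as the trees grow. We obtain: i) an explicit formula, valid at all scales; ii) the exact second-order limit, which shows that the ranking of distant pairs forgets the density; iii) a reversal of the compactness of classes which differ only in how their features interact; iv) a sharp threshold for the $k$-nearest neighbour rule, far below the classical condition $k=o(N)$ of Stone [19]. The analysis also gives a one-parameter correction which removes both failures.

The rest of the paper is arranged as follows. Sect. 2 fixes the notation, and Sect. 3 states and proves the results. Sect. 4 interprets them, and Sect. 5 discusses their limits.

## 2 Background

An ERT is grown recursively on $n\ge2$ points of $\mathbb R^d$. At a node with at least two points, a feature is chosen uniformly. A threshold is then drawn uniformly between the smallest and the largest value of that feature among the points of the node, and the resulting test divides the points between two children. We consider fully grown trees, whose leaves hold one point each. Given $N$ objects, a forest consists of $M$ trees, grown independently on uniform subsamples of size $n$ drawn without replacement.

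### 2.1 RF-Distances

Fix a tree $t$ and two objects $x,y$. Let $H_x$ be the number of tests on the path of $x$, and let $D_x$ be the number of these tests to which $x$ and $y$ answer differently. Define $H_y,D_y$ likewise. Let $P$ be the number of tests lying on both paths. Let $I$ be 1 if the two leaves differ and 0 otherwise. The forest average of $I$ is the *Shi* distance.

For $w\ge1$, give weight $w$ to the tests lying on both paths and weight 1 to those lying on only one. The weighted fraction of tests with different answers is

$$d_t^w(x,y)=\frac DS,\qquad D=D_x+D_y+(w-2)I,\qquad S=H_x+H_y+(w-2)P. \tag{1}$$

We write $d^w$ for its average over the forest. **The RatioRF distance, in the form used in [4], is the case $w=1$.** The square root applied in [6] changes no ranking.

## 3 Main Result

### 3.1 Step 1: The Representation

Fix $d\ge2$. The objects are independent points of $Q=[0,1]^d$ with a continuous density $f>0$. For fixed $x,y$, let

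$$\Delta_n^w(x,y)=E\,d_t^w(x,y),$$

where the expectation is over the $n$ training points and the tree. Put $L=\ln n$, $Q_\eta=[\eta,1-\eta]^d$ and $\Pi(x)=\prod_jx_j(1-x_j)$. For a pair $x,y$, put

$$\delta_j=|x_j-y_j|,\qquad \ell_j=\min\{\ln(1/\delta_j),\,L/d\},\qquad A=\sum_j\ell_j,\qquad B=d\min_j\ell_j .$$

Thus $e^{-A}$ and $e^{-B}$ are the volumes of the smallest box and of the smallest cube containing $x$ and $y$, once short sides are rounded up to $n^{-1/d}$. We have $0\le B\le A\le L$. Define

$$\rho^w(x,y)=\frac{L-A}{2L+(w-2)B}\in[0,1/2]. \tag{2}$$

We also use the *ideal tree*, the infinite version of the uniform purely random tree [2,17]. Its root is $Q$, and every box is cut on a uniform feature, at a threshold uniform on the corresponding side. Let $\kappa(x,y)$ be the expected number of its boxes which contain both $x$ and $y$. This function does not involve the data.

Statements about finite forests assume that

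$$n\to\infty,\qquad \frac{\min\{M,\,N/n\}}{L^2\ln N}\to\infty . \tag{3}$$

For example, $M\ge\ln^4N$ and $n\le N/\ln^4N$ give the second condition.

**Definition 1.** *Let $\nu_\delta(x)$ be the fraction of the $k$ objects nearest to $x$ under $d^w$ which lie within $\delta$ of $x$ in the maximum norm. Ties are broken without using labels. The $k$-nearest neighbour rule is **local** if, for an independent object $X$ and every $\delta>0$, $\nu_\delta(X)\to1$ in probability.*

### 3.2 Step 2: The Bounds

Constants $C,c>0$ may depend on $d,w,f$, and on $\eta,\epsilon$ when these appear.

**Theorem 1 (The formula).** *Fix $\eta,\epsilon>0$. For all $n\ge2$ and $x\in Q_\eta$:*

*(a) if $y\in Q_\eta$, then $E\,(d_t^w(x,y)-\rho^w(x,y))^2\le C/L$;*

*(b) if $y\in(0,1)^d$, then $\Delta_n^w(x,y)\ge\rho^w(x,y)-C(1+|w-2|\sqrt B)/L$;*

*(c) if $y\in Q_\eta$ and all $\delta_j\ge n^{\epsilon-1/d}$, then $\Delta_n^w(x,y)\le\rho^w(x,y)+C(1+|w-2|\sqrt B)/L$.*

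For two fixed objects which differ in every feature, the distance therefore tends to $1/2$. The next term decides how such pairs are ranked.

**Theorem 2 (Distant pairs).** *Let $x,y\in(0,1)^d$ differ in every feature. Then $4L\,(\Delta_n^w(x,y)-\frac12)$ converges to*

$$\Lambda^w(x,y)=2\sum_{j}\ln|x_j-y_j|-\frac12\ln\big(\Pi(x)\Pi(y)\big)+(2-w)\Big(\frac{\kappa(x,y)}2-1\Big), \tag{4}$$

*which does not depend on $f$. The convergence also holds in $L^1(Q\times Q)$.*

Suppose now that $f=\pi_0f_0+\pi_1f_1$ is a mixture of two distinct class distributions, with $\pi_0,\pi_1>0$. Let $\bar\Delta_{ab}$ be the mean of $\Delta_n^w$ over independent objects of classes $a$ and $b$. As in energy statistics [20], we measure the separation of the classes by $\mathrm{Sep}_n=2\bar\Delta_{01}-\bar\Delta_{00}-\bar\Delta_{11}$.

**Corollary 1 (Compactness of classes).** *We have*

$$4L\cdot\mathrm{Sep}_n\to J_{\rm marg}+(w-2)J_{\rm joint},$$

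*where $J_{\rm marg}\ge0$ and $J_{\rm joint}>0$ do not depend on $w$, and $J_{\rm marg}=0$ if the classes have the same one-dimensional marginals. Thus, for RatioRF, all classes with equal marginals eventually have negative separation. For $w>2$, all distinct classes eventually have positive separation. Under (3), the same limit holds in probability for the empirical averages of $d^w$.*

**Theorem 3 (Nearest neighbours).** *Assume (3), $k\to\infty$ and $k/N\to0$. Let $k^*=Nn^{-1+1/d}$ and fix $\epsilon>0$.*

*(a) If $w<2$ and $k\le k^*n^{-\epsilon}$, the rule is local.*

*(b) If $w<2$ and $k\ge k^*n^{\epsilon}$, then for all $\delta\in(0,1)$,*

$$\limsup\ \sup_{x\in Q_\eta}E\,\nu_\delta(x)\le C\delta^{(2-w)/4}.$$

*(c) If $w\ge2$, the rule is local.*

*In cases (a) and (c), the error of the majority vote tends to the Bayes error in every two-class problem whose class probability is continuous almost everywhere. In case (b), there is a fixed noise-free problem, one of whose classes is a cube, in which at least 99% of that class is asymptotically misclassified.*

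### 3.3 The Proofs

We first replace the ERT by the ideal tree, up to a bounded number of tests. We then count tests by martingales, in the spirit of the analysis of search trees by records [9]. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable.

Fix $x\in(0,1)^d$ and put $b(x)=\ln(1/\Pi(x))>1$. Let $R_0\supset R_1\supset\cdots$ be the ideal boxes containing $x$. Their diameters tend to zero almost surely. Put

$$v_i=n|R_i|,\qquad T_V=\min\{i:v_i\le V\}\quad(V\ge1),\qquad T=T_1 .$$

Each cut retains a fraction $U$ or $1-U$ of the volume, with $U$ uniform. Given the past, we therefore have $Ev_{i+1}\le\frac34v_i$ and $\Pr(v_{i+1}<s)\le2s/v_i$. The first inequality shows that the expected number of indices with $v_i\in(s,2s]$ is bounded uniformly in $s$. Consequently, for $\theta>0$,

$$\|T\|_2\le CL,\qquad E\sum_{i<T_V}v_i^{-\theta}\le C_\theta V^{-\theta},\qquad \Pr(v_T<s)\le Cs. \tag{5}$$

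**Lemma 1.** *The ERT and the ideal tree can be coupled so that, for every $x$, the ERT path of $x$ and its first $T$ ideal tests coincide after at most $Z_x$ final tests are deleted from each. Here $\|Z_x\|_4\le C$, uniformly in $x$ and $n$.*

*Proof.* Take the ideal tree independent of the sample. Starting at the root, the ERT adopts the ideal test if both sides contain sample points. Otherwise it keeps the feature and completes that subtree with fresh randomness, or stops if the node has one point. An adopted threshold is uniform on the data range, so this construction has the correct law.

Let $F$ be the number of adopted tests on the path of $x$. Given $R_i$, one side of its cut is empty with probability at most $2\int_0^1e^{-cv_iu}du\le C/v_i$. By (5),

$$\Pr(F<T_V)\le C/V. \tag{6}$$

Markov's inequality gives $\Pr(T>T_V+h)\le V(3/4)^h$. It also gives $\Pr(F>T+h)\le C(3/4)^h$, since that event requires a sample point in $R_{T+h}$.

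It remains to bound the number of ERT tests after the first $F$. All the points of $R_F$, say $m$ of them, lie in one of its ideal children. Given the cuts and the counts revealed so far, they are independent, with density proportional to $f$ on that child.

Generate their subtree in rounds. In each round, cut every current box with at least two points uniformly along its assigned feature. If one side is empty, discard it and keep the feature. Otherwise record the test and assign new features to the two sides. Recorded thresholds are again uniform on the data range.

Given the counts, the points in each box remain independent with density proportional to $f$. Since $f$ is bounded above and below, a pair in the same box is separated in the next round with probability at least $c$. The height of the subtree thus exceeds $h$ with probability at most $m^2(1-c)^h$.

On $\{F\ge T_V\}$, $m$ is at most the number of points in $R_{T_V}$, whose second moment is at most $CV^2$. For $Z_x=|F-T|+H_x-F$ we obtain

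$$\Pr(Z_x>2h)\le C/V+CV^2(1-c)^h .$$

Taking $V=(1-c)^{-h/3}$ gives an exponential tail. □

Index the faces of $R_i$ by $e=j-$ or $e=j+$. Let $g_e(i)$ be the distance from $x$ to face $e$, and let $K_e(i)$ be the number of cuts which have moved that face. A step chooses $j$ uniformly, chooses one of its two faces with probability proportional to the gap, and multiplies that gap by an independent uniform $U$. Since $-\ln U$ has mean and variance one,

$$W_e(i)=K_e(i)-\ln\frac{g_e(0)}{g_e(i)} \tag{7}$$

is a martingale. So is $K_{j-}(i)+K_{j+}(i)-i/d$.

At an integrable stopping time $\tau$, these martingales have mean zero and second moment at most $E\tau$. Their sum over faces, $W=\sum_eW_e$, is a random walk with increments $1+\ln U$. At time $T$ we have

$$E[W_eW]=EK_e,\qquad \|W\|_4\le C\sqrt L. \tag{8}$$

The second bound uses the standard inequality $EW(T)^4\le C\,ET^2$ for a stopped centred random walk with finite fourth moment [13]. From now on, an omitted time argument means $T$.

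Let $\lambda_j=g_{j-}+g_{j+}$ be the side length, and let $\varphi_j=\lambda_j/\sqrt{g_{j-}g_{j+}}\ge2$ measure how far $x$ is from the centre of that side.

**Lemma 2.** *For every $x$ and $j$, $E\varphi_j(T)\le C\varphi_j(0)$.*

*Proof.* Let $0<\theta<1/4$, and write $g,g'$ for the two gaps of feature $j$ at time $i$. If that feature is cut next, the conditional mean of $\varphi_j(i+1)U^{-\theta}$ is

$$\frac1{3/2-\theta}\cdot\frac{g^2+g'^2}{(g+g')\sqrt{gg'}}+\frac1{1/2-\theta}\cdot\frac{2\sqrt{gg'}}{g+g'}\le\frac{\varphi_j(i)}{3/2-\theta}+4 .$$

If another feature is cut, it is $\varphi_j(i)/(1-\theta)$. For small $\theta=\theta(d)$, the average over features is at most $\varphi_j(i)+4$.

Since $v_{i+1}\ge Uv_i$, the process $\varphi_j(i)v_i^{-\theta}$ has conditional mean increment at most $4v_i^{-\theta}$. By (5) and Fatou's lemma, its mean at $T$ is at most $\varphi_j(0)+C$. Finally, $v_T\le1$. □

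Adding (7) over the two faces of feature $j$ gives

$$K_{j-}+K_{j+}=2\ln\frac1{\lambda_j}+2\ln\frac{\varphi_j}{\varphi_j(0)}+W_{j-}+W_{j+}. \tag{9}$$

Summing over $j$, we get

$$T=2L+W+Z',\qquad Z'=2\ln\frac1{v_T}+2\sum_j\ln\frac{\varphi_j}{\varphi_j(0)}. \tag{10}$$

By (5), Lemma 2 and the inequalities $\varphi_j^{-2}\le g_{j\pm}/\lambda_j\le1$,

$$\|Z'_+\|_4\le C,\qquad \|Z'\|_4+\|\ln(g_{j\pm}/\lambda_j)\|_4\le Cb(x). \tag{11}$$

Now fix a second point $y$. Let $e_j$ be the face of feature $j$ in the direction of $y$, chosen arbitrarily if $\delta_j=0$, and let $\bar e_j$ be the opposite face. Let $\sigma_j$ be the first step on the ideal path of $x$ which cuts feature $j$ between $x_j$ and $y_j$.

**Lemma 3.** *If $\delta_j>0$, then*

$$\|\sigma_j-2d\ln(1/\delta_j)\|_2\le C\big(b(x)+\sqrt{\ln(1/\delta_j)}\big).$$

*For $x\in Q_\eta$ and every $y$, we have $\|P-2B\|_2\le C(1+\sqrt B)$.*

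*Proof.* The time $\sigma_j$ is dominated by a geometric variable of parameter $\delta_j/d$. The first threshold to enter a fixed interval around $x_j$ is uniform on that interval. Hence, at time $\sigma_j$, the gap $g_{e_j}$ is uniform on $(0,\delta_j)$. For the same reason, $g_{\bar e_j}$ has the law of $\min\{\delta_j\xi,g_{\bar e_j}(0)\}$, where $\Pr(\xi>s)=1/(1+s)$.

The martingales above now express $\sigma_j-2d\ln(1/\delta_j)$ as a centred term with second moment at most $CE\sigma_j$, plus a term of norm at most $Cb(x)$. Taking means bounds $E\sigma_j$, and the first claim follows.

Put $\sigma_0=T$, $m_0=2L$ and $m_j=2d\ln(1/\delta_j)$, omitting the features with $\delta_j=0$. Then $m=\min_jm_j$ equals $2B$, and $\|\sigma_j-m_j\|_2\le C(1+\sqrt{m_j})$ for all these indices. By Lemma 1, $P$ differs from $\min_j\sigma_j$ by at most $Z_x$.

An index attaining $m$ controls the upper deviation of this minimum. For the lower deviation, use

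$$(m-\sigma_j)_+\le(m/m_j)\,|\sigma_j-m_j|,$$

whose right side has norm at most $C(1+\sqrt m)$. □

We pass from counts to ratios through the identity

$$\frac DS-r=\frac{D-rS}m+\Big(\frac DS-r\Big)\frac{m-S}m . \tag{12}$$

For any variables with $0\le D\le S$ and $S>0$, and any numbers $r\in[0,1]$ and $m>0$, it gives

$$\Big\|\frac DS-r\Big\|_2\le\frac{\|D-rS\|_2+\|S-m\|_2}m,\qquad \Big|E\frac DS-r-\frac{E(D-rS)}m\Big|\le\Big\|\frac DS-r\Big\|_2\frac{\|S-m\|_2}m. \tag{13}$$

*Proof (Theorem 1).* We may take $n$ large. Write $Y\approx m$ if $EY=m+O(1)$ and $\|Y-m\|_2=O(\sqrt L)$. Write $Y\lesssim m$ if $Y\le Y'$ for some $Y'\approx m$, and define $\gtrsim$ likewise. The martingales stopped at $T$ are $\approx0$. From (9)–(11) and Lemmas 1 and 2 we obtain:

- for every point, $T\lesssim2L$, and the same holds for the length of its ERT path;
- if its $j$-th feature lies in $[\eta/2,1-\eta/2]$, then $\ln(1/\lambda_j)\lesssim L/d$;
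- if it lies in $Q_\eta$, then both path lengths are $\approx2L$, and $\ln(1/g_e)\approx L/d$ for all $e$.

A test on feature $j$ separates $x$ from $y$ exactly when it moves $e_j$ to within $\delta_j$ of $x$. Given this event, the new gap is uniform below the minimum of $\delta_j$ and the old gap. The number of such tests, minus $\ln_+(\delta_j/g_{e_j})$, is therefore a martingale of the same kind as (7). With Lemma 1,

$$D_x-\sum_j\ln_+(\delta_j/g_{e_j})\approx0 . \tag{14}$$

Take $m=4L+2(w-2)B\ge2L$ and $r=\rho^w=2(L-A)/m$.

*(a)* For $x,y\in Q_\eta$, Lemma 3 gives

$$\|S-m\|_2\le C\sqrt L,\qquad |ES-m|\le C(1+|w-2|\sqrt B). \tag{15}$$

The positive part is Lipschitz, and $(L/d+\ln\delta_j)_+=L/d-\ell_j$. Applying (14) to both points gives $\|D-2(L-A)\|_2\le C\sqrt L$. Now use (13).

*(c)* Here $Y=\ln(\delta_j/g_{e_j})\approx u$, where $u=L/d-\ell_j\ge\epsilon L$. Since $Y_-\le(Y-u)^2/u$, we have $EY_-\le C$. Thus $ED=2(L-A)+O(1)$, and (13) and (15) give the claim.

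*(b)* Let $\mathcal J=\{j:\delta_j>n^{-1/d}\}$. For $j\notin\mathcal J$, both $x_j$ and $y_j$ lie in $[\eta/2,1-\eta/2]$. Along the path of either point we have $g_{e_j}\le\lambda_j$ and $\sum_j\ln(1/\lambda_j)\ge L$. Hence

$$\sum_j\ln_+\frac{\delta_j}{g_{e_j}}\ge\sum_{j\in\mathcal J}\ln\frac{\delta_j}{\lambda_j}\ge L-\sum_{j\in\mathcal J}\ell_j-\sum_{j\notin\mathcal J}\ln\frac1{\lambda_j}\gtrsim L-A .$$

By (14), $D\ge D'$ for some $D'\approx2(L-A)$. Since $H_y\lesssim2L$, we also have $S\le S'$ for some $S'$ satisfying (15). Then $D/S\ge D'_+/S'$ and $0\le D'_+\le S'$. Passing from $D'$ to $D'_+$ neither lowers the mean nor increases the distance from $2(L-A)$. Apply (13) to $D'_+/S'$. □

For Theorem 2 we must show that the last tests of a path, the only ones which feel the density, favour neither side of $x$. Let $\hat K_{j-}$ and $\hat K_{j+}$ count the tests on feature $j$ in the ERT path of $x$ whose thresholds lie below and above $x_j$. By (7),

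$$\hat K_{j+}-\hat K_{j-}=\ln\frac{1-x_j}{x_j}+W_{j+}-W_{j-}+Y_j, \tag{16}$$

where

$$Y_j=(\hat K_{j+}-K_{j+})-(\hat K_{j-}-K_{j-})-\ln(g_{j+}/g_{j-}).$$

Lemma 1 and (11) give $\|Y_j\|_2\le Cb(x)$.

**Lemma 4.** *For fixed $x$, $EY_j\to0$.*

*Proof.* Call a law of boxes *symmetric* if it is invariant under the reflection of feature $j$ about $x_j$. We first show that, for fixed $V$, the law of $R_{T_V}$ is within $o(1)$ of a symmetric law in total variation.

Run the ideal path in continuous time, with an independent Poisson clock of rate one for each feature. The sides then evolve independently. Generate the thresholds of feature $j$ from independent uniform points of $[0,1]$, keeping those which fall in the current side.

Fix an interval in $[0,1]$ centred at $x_j$. The thresholds kept inside it form the same chain started from that interval, whose law is symmetric. Only a finite number $G$ of thresholds are kept outside it. For all large $i$, the original chain after $i$ steps therefore equals the symmetric chain after $i-G$ steps.

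The clock is independent of these thresholds. Shifting a Poisson variable of mean $\tau$ by a fixed integer changes its law by $o(1)$ as $\tau\to\infty$. So the box at a large fixed time $\tau$ has a law arbitrarily close to a symmetric one. As $n\to\infty$, step $T_V$ occurs after time $\tau$ with probability tending to one, and the Markov property proves the assertion.

By (6), except with probability $C/V$, the variable $Y_j$ equals the one obtained by starting the coupling of Lemma 1 at $R_{T_V}$. This box has volume at most $V/n$, and its diameter tends to zero in probability. By continuity of $f$, the sample inside it is within $o(1)$, in total variation, of a Poisson process of constant intensity $nf(x)$.

For constant intensity, reflecting the box turns the conditional law of $Y_j$ into that of $-Y_j$. Since $V$ is arbitrary, the total variation distance between the laws of $Y_j$ and $-Y_j$ tends to zero. Boundedness in $L^2$ completes the proof. □

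*Proof (Theorem 2).* Put $\Xi=D-S/2$, so that $\Delta^w_n-\frac12=E[\Xi/S]$ and

$$\Xi=(D_x-H_x/2)+(D_y-H_y/2)+(w-2)(I-P/2).$$

Let $G_j$ count the tests on feature $j$ in the ERT path of $x$ whose thresholds lie beyond $y_j$. Then

$$D_x-H_x/2=\sum_j\Big[\tfrac12(\hat K_{e_j}-\hat K_{\bar e_j})-G_j\Big]. \tag{17}$$

On the infinite ideal path, the logarithm of $g_{e_j}$ decreases by independent standard exponentials. The ideal counterpart of $G_j$ is therefore Poisson with mean $\ln(g_{e_j}(0)/\delta_j)$.

By Lemma 1, $G_j$, $P$ and $I$ are bounded in $L^4$ and converge in probability to their counterparts in the infinite ideal tree. In particular $EP\to\kappa(x,y)$ and $EI\to1$. By (16), (17) and Lemma 4,

$$E[D_x-H_x/2]\to\sum_j\Big[\frac12\ln\frac{g_{e_j}(0)}{g_{\bar e_j}(0)}-\ln\frac{g_{e_j}(0)}{\delta_j}\Big]=\sum_j\ln\delta_j-\frac12\ln\Pi(x).$$

Thus $E\,\Xi\to\Lambda^w(x,y)$. To handle the denominator, take $m=4L$ and write

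$$\frac\Xi S=\frac\Xi m+\frac{\Xi(m-S)}{m^2}+\frac\Xi S\cdot\frac{(m-S)^2}{m^2}. \tag{18}$$

Let $\widetilde W=\frac12\sum_j(W_{e_j}-W_{\bar e_j})$, and use superscripts to distinguish the two paths. Up to terms bounded in $L^4$, we have $S-m=W^x+W^y$. Up to terms bounded in $L^2$, we have $\Xi=\widetilde W^x+\widetilde W^y$. By (8) and (13), the last term of (18) has mean $O(L^{-3/2})$.

For the middle term, (7), (8) and (11) give

$$E[\widetilde W^xW^x]=\frac12\sum_jE(K_{e_j}-K_{\bar e_j})=O(1).$$

Also $E[\widetilde W^xW^y]=O(1)$. Indeed, the contributions made until the two ideal paths separate are bounded in $L^2$, and the later contributions are conditionally independent and centred. The same bounds hold with $x$ and $y$ exchanged. Hence $E[\Xi(m-S)]=O(\sqrt L)$, and (18) proves the pointwise limit.

Finally, let $\Theta=b(x)+b(y)+\sum_j\ln(1/\delta_j)$. The decompositions above, with (11) and Lemma 3, give the uniform bounds

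$$|E\,\Xi|\le C\Theta,\qquad \|\Xi\|_2+\|S-4L\|_2\le C(\sqrt L+\Theta).$$

By (13), $L\,|\Delta_n^w-\frac12|\le C\Theta^2$. Since $\Theta^2$ is integrable on $Q\times Q$, dominated convergence applies. □

**Lemma 5.** *Under (3), $L\max|d^w-\Delta_n^w|\to0$ in probability. The maximum is over all pairs formed from the $N$ objects and one fixed query, and the convergence is uniform in the query.*

*Proof.* Fix a pair. Given the data, the trees are independent, so $d^w$ deviates from its conditional mean by more than $u$ with probability at most $2e^{-2Mu^2}$.

That conditional mean is an average over subsamples, of which a fraction at most $2n/N$ contain a member of the pair. Given the pair, the average over the remaining subsamples is a U-statistic of order $n$, with kernel in $[0,1]$ and mean $\Delta_n^w$. By Hoeffding's inequality [14], it deviates by more than $u$ with probability at most $2e^{-2\lfloor(N-2)/n\rfloor u^2}$. Condition (3) permits a union bound with $u=o(1/L)$. □

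*Proof (Corollary 1).* The function $h=f_0-f_1$ is bounded and has integral zero. By Theorem 2,

$$4L\cdot\mathrm{Sep}_n\to-\iint\Lambda^w(x,y)h(x)h(y)\,dx\,dy .$$

Terms depending on only one point cancel. Writing $h_j$ for the marginals of $h$, and summing below over the boxes $R$ of the ideal tree, we obtain the stated limit with

$$J_{\rm marg}=2\sum_j\iint\ln\frac1{|u-u'|}\,h_j(u)h_j(u')\,du\,du',\qquad J_{\rm joint}=\frac12E\sum_R\Big(\int_Rh\Big)^2 .$$

The first quantity is nonnegative, because $2\ln(1/|u|)=\int_0^\infty(e^{-su^2}-e^{-s})\,ds/s$ and Gaussian kernels are positive definite. If the second were zero, $h$ would almost surely integrate to zero on every ideal box. The boxes shrink around almost every point, so $h$ would be orthogonal to all continuous functions, a contradiction.

Empirical averages of $\Delta_n^w$ have errors of order $N^{-1/2}=o(1/L)$ in probability, so Lemma 5 gives the last claim. □

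*Proof (Theorem 3).* It suffices to work uniformly over queries $x\in Q_\eta$, on the event that all the errors in Lemma 5 are at most $1/L$. Call $y$ *far* if $\|x-y\|_\infty>\delta$. A far point satisfies

$$B\le d\ln(1/\delta),\qquad A\le(1-1/d)L+\ln(1/\delta). \tag{19}$$

*(a)* We may assume $\epsilon<1/d$. By (19) and Theorem 1(b), every far point has $\Delta_n^w\ge\frac1{2d}-o(1)$. On the set where $\delta_1\le n^{-\epsilon/2}$ and all other $\delta_j\le n^{-1/d}$, we have

$$\rho^w\le\frac{L-B}{d(2L-B)}\le\frac1{2d}-\frac\epsilon8 .$$

The expected number of objects in this set is at least $ckn^{\epsilon/2}$. By Theorem 1(a), with probability tending to one none of the $k$ neighbours is far.

*Two volume estimates.* For $u\ge0$ and real $z$,

$$\big|\{y:\ u\le B/d\le u+1,\ B<L,\ A\ge z\}\big|\le C\big(1+(z-ud)_+\big)^{d-2}e^{-z}. \tag{20}$$

To see this, note that the set lies in the cube of radius $e^{-u}$ around $x$. For a uniform point of that cube, the variables $\ln(1/\delta_j)-u$ are independent standard exponentials. One of them must be at most 1, and the other $d-1$ must have sum at least $z-ud-1$. The Gamma tail bound gives (20).

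Next let $p\in\{d-1,d\}$, fix $\gamma>0$, and let $s\to\infty$ with $s\le(p/d-\gamma)L$. Put $\gamma'=\gamma/(3d)$. Let $\mathcal E$ be the set of $y$ such that

$$\ell_1,\dots,\ell_{p-1}\in[(1-\gamma')s/p,\ s/p],\qquad \ell_1+\dots+\ell_p\in[s,s+1],$$

and, when $p=d-1$, $\delta_d\in[\eta/4,\eta/2]$. Eventually all its points lie in $Q_{\eta/2}$ and satisfy $\delta_j\ge n^{\gamma'-1/d}$ for every $j$. Integrating in the variables $\ell_j$ shows that $\mathcal E$ has probability at least $2c_1s^{p-1}e^{-s}$, for some $c_1>0$.

We use $p=d-1$ when $w<2$, and $p=d$ when $w\ge2$. In both cases

$$\Delta_n^w(x,y)\le\frac{L-s+C}{2L}\qquad\text{on }\mathcal E. \tag{21}$$

In the first case this follows from Theorem 1(c), since $B$ is bounded on $\mathcal E$. In the second, apply Theorem 1(c) with weight 2. Passing to weight $w$ increases the tree distance by at most $(w-2)/H_x$, and $E[1/H_x]\le C/L$ by Chebyshev's inequality.

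If $c_1s^{p-1}e^{-s}\ge k/N$, then with probability tending to one $\mathcal E$ contains at least $k$ objects. Every neighbour then satisfies (21), with a larger constant. By Theorem 1(b), every neighbour satisfies

$$A\ge s+(2-w)\Big(1-\frac sL\Big)\frac B2-C(1+\sqrt B). \tag{22}$$

*(b)* Take $\gamma=\epsilon/2$, and let $s$ be the large solution of $c_1s^{d-2}e^{-s}=k/N$. Then $s\to\infty$, and eventually $s\le(1-1/d-\gamma)L$. Since $1-s/L\ge1/d$, (22) implies

$$A\ge s+(2-w)\frac B{4d}-C .$$

Sum (20) over $u=\ln(1/\delta)+i$, $i\ge0$, and add the volume $2^d/n$ of the set $\{B=L\}$. The expected number of objects within $\delta$ of $x$ which satisfy the last inequality is at most

$$CNs^{d-2}e^{-s}\delta^{(2-w)/4}+CN/n\le\big(C\delta^{(2-w)/4}+o(1)\big)k .$$

*(c)* Take $\gamma=1/(2d)$. Let $s$ be the smaller of $(1-\gamma)L$ and the large solution of $c_1s^{d-1}e^{-s}=k/N$. By (19) and (22), a far neighbour has $A\ge s-C_\delta$. If $s=(1-\gamma)L$, this contradicts (19) for large $n$. Otherwise (20) bounds the expected number of such objects by $C_\delta Ns^{d-2}e^{-s}=O(k/s)=o(k)$.

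*Classification.* Given the features and the forest, the labels are independent. Their average over the neighbours is therefore within $O(k^{-1/2})$, in $L^2$, of the average class probability of the neighbours. By locality and continuity almost everywhere, the latter converges in $L^1$ to the class probability at $X$. The excess error of the vote is at most twice the $L^1$ error of this estimate [10], so it tends to zero.

In case (b), let one class be the cube of side $\delta$ centred in $Q$, and let the other be its complement. A query in the cube is classified correctly only if $\nu_\delta\ge1/2$. By Markov's inequality, this has limiting probability at most $2C\delta^{(2-w)/4}$, which is below $0.01$ for a small fixed $\delta$. □

## 4 Understanding the Bounds

### 4.1 The Converse of Compactness

Take $w=1$. If all but a fraction $\theta$ of the features agree within $n^{-1/d}$, then $L-A\le\theta(L-B)$, and so $\rho^1\le\theta/2$. This is the direction studied in [4].

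Formula (2) also gives the converse. Since $L-A\le2L\rho^1$, for each $\gamma\in(0,1)$ the fraction of features which differ by more than $n^{-\gamma/d}$ is at most $2\rho^1/(1-\gamma)$. A small distance thus certifies agreement on most features. Agreement on all of them is certified below the level $1/(2d)$, and $k^*$ is the scale at which the neighbourhood reaches that level.

The numerator of (2) depends on the geometric mean of the feature differences. Aryal and colleagues [3] use such a mean deliberately, with masses in place of lengths. In RatioRF it arises from the repeated use of features.

The denominator penalizes pairs whose differences are all small, and this even breaks the triangle inequality. Let $d=10$, let $x$ be the centre of $Q$, and take $y=x+n^{-1/20}(1,\dots,1)$ and $z=x+(1/4,0,\dots,0)$. The distance from $x$ to $y$ tends to $1/3$, while the two distances through $z$ tend to $1/20$ and $11/40$.

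### 4.2 The Number of Trees M

Consider two fixed pairs as in Theorem 2, with different values of $\Lambda^1$, and trees grown on independent samples. The mean distances differ by order $1/L$, and one tree has variance $O(1/L)$. Hence $M/\ln n\to\infty$ suffices for RatioRF to rank the pairs according to (4).

By contrast, such a pair shares a leaf only if the box it spans contains at most one sample point. This has probability at most $Cne^{-cn}$. With $e^{o(n)}$ trees, both Shi distances equal 1 with probability tending to one. For fully grown trees, this proves a separation between the two distances, which [4] had suggested by comparing upper bounds.

### 4.3 Using the Bounds for Choosing the Weight

The results give the following picture as $n\to\infty$, with $k\to\infty$.

| Weight of shared tests | $k$-nearest neighbours | Limiting separation of classes with equal marginals |
|---|---|---|
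| $1\le w<2$ (including RatioRF) | threshold at $k^*$ | negative |
| $w=2$ | local for all $k=o(N)$ | zero |
| $w>2$ | local for all $k=o(N)$ | positive |

The mechanism is visible in a tree with three tests. Take uniform data on the square, and let each class be a pair of opposite quadrants. Split on the first feature at $1/2$, and then split both children on the second feature at $1/2$. The mean distance within a class is $1/2$, and across classes it is $\frac14+\frac{w}{2(w+2)}$. For RatioRF the latter equals $5/12$, although the tree classifies perfectly.

This matters for clustering. The dispersion $\pi_0\bar\Delta_{00}+\pi_1\bar\Delta_{11}$ of the true partition equals that of a random partition minus $\pi_0\pi_1\mathrm{Sep}_n$. When the separation is negative, this criterion prefers the random partition. Taking $w=3$, for example, removes both asymptotic failures and requires no additional tree traversal.

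## 5 Discussion and Final Remarks

We have identified the quantity computed by RatioRF on fully grown ERTs. It measures the number of scales at which the features of two objects disagree, which explains its tolerance of a few unreliable features. Its ranking of distant pairs is asymptotically independent of the density. Its normalization, which counts shared tests once, can reverse the compactness of classes and make the nearest neighbour rule inconsistent.

The results concern a fixed dimension and a density which is positive on the whole cube. The errors decrease only logarithmically, and the constants depend on $d$ and $f$. The theorems therefore describe trees which reuse each feature many times, and they do not contradict experiments with small trees in high dimension. We have not evaluated the weighted distance experimentally. The window $k=k^*n^{o(1)}$, the nearest neighbour rule with a bounded number of trees or without subsampling, and supports with holes remain open.
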